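\documentclass{article}
\usepackage[left=1in, right=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm, enumerate, hyperref}

\newcommand{\X}{\mathbb{X}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\aC}{\mathsf{C}}
\newcommand{\aW}{\mathsf{W}}
\newcommand{\aL}{\mathsf{L}}

\newtheorem{thm}{Theorem}
\newtheorem{prp}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem*{asmpHT}{Assumption~HT}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\begin{document}

\title{\textbf{On the Reduction of Average-Reward MDPs with a Hidden
Recurrent State to Discounted Ones}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An average-reward Markov decision process can be reduced to a discounted one
if some state is reached in expected time at most $K$ from every state under
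every policy. This paper determines what remains of this reduction when the
state is hidden. For rewards in $[0,1]$, the answer changes abruptly at $K=2$.
If $K<2$, then stationary $\beta$-discount optimal policies are average optimal
up to $O((1-\beta)(2-K)^{-2})$, for every observation kernel and any number of
states. If $K\ge2$, then discounting recovers the fraction $1/K$ of the optimal
average reward, and no algorithm approximates this reward within a factor
smaller than $K$. For models without observations and noninteger $K$, the best
factor is $1+K-K/\lfloor K\rfloor$, and it is again attained by discounting.
\end{abstract}

\section{Introduction}

This paper studies whether an average-reward Markov decision process (MDP) with
a recurrent state can be reduced to a discounted problem when the
decision-maker does not see the state. For observable states,
Ross~\cite{ross} gave an exact reduction when some state $\ell$ is entered at
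every step with probability at least $\alpha>0$. Akian and Gaubert~\cite{ag}
and Feinberg and Huang~\cite{fh} showed that it is enough for the expected time
to reach $\ell$ to be bounded by a constant $K$. This condition is called
Assumption~HT in \cite{fh}. The resulting discount factor is $1-1/K$, so the
size of $K$ affects only the complexity estimates.

The total-cost transformation in \cite{fh} applies to arbitrary policies. The
average-cost transformation, on the other hand, is shown there to preserve the
performance of policies that are functions of the current state. It is
therefore natural to ask what Assumption~HT gives for a partially observable
MDP (POMDP), where such policies are unavailable and the visits to $\ell$ may go
unnoticed.

We show that the answer depends on the numerical value of $K$. For nonnegative
rewards, the smallest factor within which an algorithm can approximate the
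optimal average reward, up to an arbitrarily small additive error, is
\begin{equation}\label{eq:rho}
\rho(K):=\begin{cases}1,&\text{if }K<2,\\ K,&\text{if }K\ge2;\end{cases}
\end{equation}
see Theorem~\ref{thm:main}. For fixed $K$ and fixed error, this factor is
attained in polynomial time by solving a discounted problem. A smaller factor
cannot be attained with any amount of computation. In particular, for $K\ge2$
there is no computable value-preserving reduction to discounted POMDPs. For
$K<2$, Theorem~\ref{thm:span} bounds the span of the discounted value function
by a constant multiple of $(2-K)^{-2}$, and this order is sharp. When there are
no observations and $K$ is not an integer, Theorem~\ref{thm:blind} shows that
the best factor is
\begin{equation}\label{eq:rho0}
\rho_0(K):=1+K-K/\lfloor K\rfloor .
\end{equation}
The number 2 arises because two trajectories that each spend more than half of
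the time at $\ell$ must be there simultaneously, whatever has been observed.

For general finite POMDPs, Rosenberg et al.~\cite{rsv} proved that the
normalized discounted values converge to the optimal average reward. Madani et
al.~\cite{mhc}, using a theorem of Condon and Lipton~\cite{cl}, proved that no
algorithm approximates this limit. Our negative results use the same theorem.
The additional difficulty is that, under Assumption~HT, the state is erased
after at most $K$ steps on average, so lasting information has to be carried by
the times of the visits to $\ell$.

Conditions for the validity of the average-reward optimality equation for
POMDPs are given by Platzman~\cite{platzman}, Hsu et al.~\cite{hca}, Demirci et
al.~\cite{dky}, and in \cite{cpa}. They involve the observation kernel or the
evolution of the posterior distributions. Asadi et al.~\cite{acl} study
approximation when observations may reveal the state. The closest work is that
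of Chatterjee et al.~\cite{clsz}, who prove approximability under a Doeblin
condition on the posterior distributions. They verify it for primitive models
and for ergodic models without observations. The latter class covers the
qualitative part of our result for $K<2$ when there are no observations. They
also show that, for two-player games with observations, a natural ergodicity
condition does not guarantee the existence of the uniform value. Assumption~HT
involves only the hidden state, and to our knowledge neither the threshold nor
the factors \eqref{eq:rho} and \eqref{eq:rho0} have appeared before.

Section~\ref{sec:model} introduces the model and collects the consequences of
Assumption~HT that we need. Section~\ref{sec:obs} treats models with arbitrary
observations, and Section~\ref{sec:blind} treats models without observations.
The state space is countable, except in Sections~\ref{sec:finite} and
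\ref{sec:finite0}, which concern algorithms and where it is finite.

\section{Model description}\label{sec:model}

A POMDP has a countable \emph{state space} $\X$, a finite \emph{action set}
$\A$, and a finite \emph{observation set} $\Y$. If action $a$ is chosen at
state $x$, then the reward $r(x,a)\in[0,1]$ is earned, and with probability
$q(z,y|x,a)$ the next state is $z$ and $y$ is observed. Let
$q(z|x,a):=\sum_y q(z,y|x,a)$. We use rewards rather than the costs $1-r$
because our approximation factors are multiplicative.

The initial state $x_0$ has a known distribution $p$. A \emph{policy} $\sigma$
assigns an action $a_t$ to every sequence of observations
$h_t=(y_1,\dots,y_t)\in\Y^t$, $t\ge0$. It defines a probability $\PP_p^\sigma$
and an expectation $\E_p^\sigma$. For $h\in\Y^t$, let $\sigma_h$ be the
continuation of $\sigma$ after $h$. A policy is \emph{stationary} if $a_t$ is a
fixed function of the posterior distribution of $x_t$. The point mass at $x$ is
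$\delta_x$. For a finite measure $\nu$, we write $|\nu|$ for its mass and
$\nu f$ for the integral of $f$.

\subsection{Remarks on observations}

As in \cite{rsv,csz,clsz}, an observation may depend on both the old and the
new state, and rewards are not observed unless they are part of $y$. A
\emph{model without observations} is one where $\Y$ is a singleton. Its
policies are sequences of actions.

\begin{rem}
The transformation in \cite{fh} does not preserve the optimal value of a POMDP.
Let $\X=\A=\{0,1\}$, $\ell=1$, and $r(x,a)=\one\{x=a\}$. Suppose there are no
observations and $q(\ell|x,a)\equiv\alpha\in(1/2,1)$. The optimal average reward
is $\alpha$. The transformed model, with $K=1/\alpha$, has rewards $\alpha r$,
discount factor $1-\alpha$, and deterministic transitions to state $0$. Its
value at $\ell$ is $1$.
\end{rem}

\subsection{Optimality criteria}

For $\beta\in(0,1)$, the \emph{discounted} and \emph{average rewards} are
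\[
v_\beta^\sigma(p):=\E_p^\sigma\sum_{t=0}^\infty\beta^tr(x_t,a_t),\qquad
w^\sigma(p):=\liminf_{n\to\infty}\frac1n\E_p^\sigma\sum_{t=0}^{n-1}r(x_t,a_t).
\]
Their suprema over $\sigma$ are $v_\beta(p)$ and $w(p)$. Set
\[
M_\beta:=\sup_p v_\beta(p),\qquad m_\beta:=\inf_p v_\beta(p).
\]
Let $r(p,a):=\sum_xp(x)r(x,a)$. If the state has distribution $p$ and $a$ is
chosen, let $q(y|p,a)$ be the probability of observing $y$, and let $p^{a,y}$
be the resulting posterior distribution. It is standard that
\begin{equation}\label{eq:dcoe}
v_\beta(p)=\max_a\Big[r(p,a)+\beta\sum_yq(y|p,a)v_\beta(p^{a,y})\Big],
\end{equation}
and that a stationary policy $\phi_\beta$ attaining the maxima in
\eqref{eq:dcoe} is $\beta$-optimal for every $p$.

Let $T:=\min\{t\ge1:x_t=\ell\}$. The following assumption is in force
throughout. Its constant is denoted by $K^*$ in \cite{fh}.

\begin{asmpHT}
There are a state $\ell$ and a constant $K$ such that, for every mapping
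$\psi:\X\to\A$ and every initial state, the Markov chain with transition
probabilities $q(z|x,\psi(x))$ satisfies $\E T\le K$.
\end{asmpHT}

By \cite[Proposition~1 and Section~4.1]{fh}, this assumption holds if and only
if there is a function $\mu:\X\to[1,K]$ satisfying
\begin{equation}\label{eq:mu}
\mu(x)\ge1+\sum_{z\ne\ell}q(z|x,a)\mu(z),\qquad x\in\X,\ a\in\A.
\end{equation}
Since $\mu(\ell)$ does not occur on the right, we take $\mu(\ell)=K$. Let $N_n$
be the number of times $t\in\{1,\dots,n\}$ with $x_t=\ell$.

\begin{lem}\label{lem:visits}
For every policy and every initial distribution:
\begin{enumerate}[(i)]
\item $\E T\le K$;
\item $K\,\E N_n\ge n+\E\mu(x_n)-\E\mu(x_0)\ge n+1-K$;
\item if $\epsilon:=2-K>0$, then $\PP(N_n\le n/2)\le2\exp(-n\epsilon^2/8)$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $S_n:=n+\mu(x_n)-\mu(x_0)-KN_n$. Then $S_0=0$ and
\[
S_{t+1}-S_t=1-\mu(x_t)+\mu(x_{t+1})\one\{x_{t+1}\ne\ell\}.
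\]
By \eqref{eq:mu}, $S_n$ is a supermartingale with respect to the history of
states and observations. This gives (ii). Since
$S_{T\wedge n}\ge T\wedge n-K$, it also gives (i).

If $K<2$, then given the past each increment lies in an interval of length at
most $2$. Hoeffding's lemma yields
$\E\exp(\epsilon S_n/2)\le\exp(n\epsilon^2/8)$. On the event $N_n\le n/2$ we
have $S_n\ge n\epsilon/2-1$. Markov's inequality and $\exp(\epsilon/2)<2$ imply
(iii).
\end{proof}

\begin{lem}\label{lem:basic}
For every $\beta$ and $p$:
\begin{enumerate}[(i)]
\item $(1-\beta)m_\beta\le w^{\phi_\beta}(p)\le w(p)\le(1-\beta)M_\beta$;
\item $M_\beta\le v_\beta(\delta_\ell)+K$;
\item if a fixed sequence of $t$ actions takes the state distribution from $p$
to $p'$, then
\[
v_\beta(p)\ge v_\beta(p')-t\ge p'(\ell)v_\beta(\delta_\ell)-t .
\]
\end{enumerate}
\end{lem}
\begin{proof}
Let $p_t$ be the posterior distribution of $x_t$. By \eqref{eq:dcoe},
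\[
\E r(x_t,a_t)\le\E v_\beta(p_t)-\E v_\beta(p_{t+1})
+(1-\beta)\E v_\beta(p_{t+1}),
\]
with equality under $\phi_\beta$. Averaging over $t$ gives (i). Any policy
earns at most $T$ before time $T$, and at most $v_\beta(\delta_\ell)$ in
conditional expectation from then on. Hence (ii) follows from
Lemma~\ref{lem:visits}(i). For (iii), use the $t$ actions, ignore the
observations, and continue optimally for $p'$. This earns at least
$\beta^tv_\beta(p')\ge v_\beta(p')-t$. The last inequality in (iii) follows by
using an optimal policy for $\delta_\ell$, because $r\ge0$.
\end{proof}

The proofs of the upper bounds use the following notation. Given $\beta$, fix a
policy $\sigma^*$ that is $\beta$-optimal for $\delta_\ell$, and let
\[
d_t:=(1-\beta)M_\beta-r(x_t,a_t)\in[-1,1],\qquad
R(h,x):=M_\beta-v_\beta^{\sigma^*_h}(\delta_x)\in[0,M_\beta].
\]
For $h\in\Y^t$, the number $\beta^tR(h,x)$ is the expectation of
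$\sum_{s\ge t}\beta^sd_s$ when $\sigma^*$ is run from $(h_t,x_t)=(h,x)$. Let
$\pi_t$ be the distribution of $(h_t,x_t)$ under
$\PP^{\sigma^*}_{\delta_\ell}$. By Lemma~\ref{lem:basic}(ii),
\begin{equation}\label{eq:regret}
\beta^t\pi_tR=M_\beta-v_\beta(\delta_\ell)
-\E^{\sigma^*}_{\delta_\ell}\sum_{s<t}\beta^sd_s\le K+t .
\end{equation}

\section{Models with observations}\label{sec:obs}

Section~\ref{sec:merge} shows that, if $K<2$, two hypotheses about the state are
soon either distinguished by the observations or merged.
Section~\ref{sec:results} gives the guarantees for discount optimal policies,
and Section~\ref{sec:finite} shows that no algorithm achieves a better factor.

\subsection{Merging of trajectories}\label{sec:merge}

For a measure $\nu$ on $\Y^t\times\X$, let $\nu(h):=\sum_x\nu(h,x)$. The proof
of the next lemma uses the exchange of path tails from Karlin and
McGregor~\cite{km}.

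\begin{lem}\label{lem:merge}
Suppose $\epsilon:=2-K>0$. Let $\nu$ and $\pi$ be finite measures on
$\Y^s\times\X$, and let $\nu'$ and $\pi'$ be the measures on
$\Y^{s+n}\times\X$ obtained from them by running the same policy for $n$ steps.
Then, for every $\kappa>0$,
\[
\sum_{h:\,\nu'(h)\le\kappa\pi'(h)}\ \sum_x
\big(\nu'(h,x)-\kappa\pi'(h,x)\big)^+
\le2(|\nu|+\kappa|\pi|)\exp(-n\epsilon^2/8).
\]
\end{lem}
\begin{proof}
Fix $h=(y_1,\dots,y_{s+n})$ with $0<\nu'(h)\le\kappa\pi'(h)$. It determines
$h_s$ and all the actions. Define a measure on paths
$\omega=(\omega_0,\dots,\omega_n)\in\X^{n+1}$ by
\[
\Gamma_\nu(\omega):=\nu(h_s,\omega_0)
\prod_{i=1}^nq(\omega_i,y_{s+i}|\omega_{i-1},a_{s+i-1}),
\]
and define $\Gamma_\pi$ in the same way. Their masses are $\nu'(h)$ and
$\pi'(h)$. Let $b_\nu(h)$ and $b_\pi(h)$ be the masses they give to the paths
with at most $n/2$ visits to $\ell$ at times $1,\dots,n$.

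Say that two paths \emph{meet} if both are at $\ell$ at some time $i\ge1$.
Exchanging their parts after the first such time is an involution of the set of
pairs that meet. It preserves $\Gamma_\nu\otimes\Gamma_\pi$ and exchanges the
endpoints. Therefore
\[
\pi'(h)\nu'(h,x)-\nu'(h)\pi'(h,x)\le
(\Gamma_\nu\otimes\Gamma_\pi)
\{(\omega,\tilde\omega)\text{ do not meet, }\omega_n=x\}.
\]
If two paths do not meet, then one of them has at most $n/2$ visits to $\ell$.
Hence the right-hand sides sum over $x$ to at most
$b_\nu(h)\pi'(h)+\nu'(h)b_\pi(h)$. Dividing by $\pi'(h)$ and using
$\nu'(h)/\pi'(h)\le\kappa$ gives
\[
\sum_x\big(\nu'(h,x)-\kappa\pi'(h,x)\big)^+\le b_\nu(h)+\kappa b_\pi(h).
\]
Sum over $h$ and apply Lemma~\ref{lem:visits}(iii) to the continuation
policies.
\end{proof}

\subsection{Results}\label{sec:results}

\begin{thm}\label{thm:span}
Suppose $K<2$, and let $H:=5000(2-K)^{-2}$. Then:
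\begin{enumerate}[(i)]
\item $M_\beta-m_\beta\le H$ for every $\beta\in(0,1)$;
\item $w(p)$ equals a constant $w$, and for all $\beta$ and $p$,
\[
|(1-\beta)v_\beta(p)-w|\le(1-\beta)H,\qquad
w^{\phi_\beta}(p)\ge w-(1-\beta)H;
\]
\item there is a function $f$ with values in $[0,H]$ such that, for all $p$,
\begin{equation}\label{eq:acoe}
w+f(p)=\max_a\Big[r(p,a)+\sum_yq(y|p,a)f(p^{a,y})\Big],
\end{equation}
and every stationary policy attaining these maxima is average optimal.
\end{enumerate}
\end{thm}
\begin{proof}
Let $\epsilon:=2-K$ and $D:=M_\beta-m_\beta<\infty$. First consider a
distribution $p$ with $p(\ell)\ge1/3$. We construct a policy that acts as if
$x_0=\ell$ until a likelihood ratio test rejects this hypothesis.

Let $L:=\lceil8\epsilon^{-2}\ln2\rceil$ and $t_0:=0$. For $j\ge0$, let
\[
n_j:=(j+6)L,\qquad t_{j+1}:=t_j+n_j,\qquad\kappa_j:=2^{2-j}.
\]
Define measures $\nu_j$ on $\Y^{t_j}\times\X$ recursively, starting with
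$\nu_0:=p$. Let $\nu_j'$ be obtained from $\nu_j$ by running $\sigma^*$ until
time $t_{j+1}$, and let
\[
B_j:=\{h\in\Y^{t_{j+1}}:\nu_j'(h)>\kappa_j\pi_{t_{j+1}}(h)\}.
\]
Outside $B_j\times\X$, set
\[
\gamma_j:=\min\{\nu_j',\kappa_j\pi_{t_{j+1}}\},\qquad
\nu_{j+1}:=(\nu_j'-\kappa_j\pi_{t_{j+1}})^+,
\]
and let both measures vanish on $B_j\times\X$. Thus
$\nu_j'=\gamma_j+\nu_{j+1}$ outside $B_j\times\X$. By Lemma~\ref{lem:merge},
$|\nu_{j+1}|\le(|\nu_j|+\kappa_j)2^{-j-5}$. It follows by induction that
$|\nu_j|\le4^{-j}$.

Let $\tau$ be the first time $t_{j+1}$ at which $h_{t_{j+1}}\in B_j$, with
$\tau=\infty$ if there is none. This is a stopping time for the observations,
and
\[
\PP^{\sigma^*}_{\delta_\ell}(\tau<\infty)\le\sum_j|\nu_j|/\kappa_j\le\frac12 .
\]
Since $p(\ell)\ge1/3$, we have $\PP^{\sigma^*}_p(\tau<\infty)\le5/6$. Consider
the policy that follows $\sigma^*$ until time $\tau$ and then acts
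$\beta$-optimally for the posterior distribution computed from $p$. It shows
that
\begin{equation}\label{eq:abort}
M_\beta-v_\beta(p)\le\E_p^{\sigma^*}\sum_{s<\tau}\beta^sd_s+\frac56D .
\end{equation}

For $h\in\Y^t$, let $G(h,x)$ be the expectation of
$\sum_{t\le s<\tau}\beta^sd_s$ when $\sigma^*$ is run from $(h_t,x_t)=(h,x)$.
The expectation in \eqref{eq:abort} is $\nu_0G$. We have
$G(h,x)\le\beta^tR(h,x)$, because the difference is the expectation of the
nonnegative variable $\beta^{\tau'}R(h_{\tau'},x_{\tau'})\one\{\tau<\infty\}$,
where $\tau':=\max\{\tau,t\}$. Also, $G=0$ on $B_j\times\X$. Using $R\ge0$,
$\gamma_j\le\kappa_j\pi_{t_{j+1}}$, and \eqref{eq:regret}, we obtain
\[
\nu_jG\le n_j|\nu_j|+\gamma_jG+\nu_{j+1}G
\le n_j4^{-j}+\kappa_j(2+t_{j+1})+\nu_{j+1}G .
\]
Since $|G|\le(1-\beta)^{-1}$, we have $\nu_jG\to0$. Moreover,
\[
\sum_jn_j4^{-j}\le9L,\qquad\sum_j\kappa_j=8,\qquad
\sum_j\kappa_jt_{j+1}=\sum_jn_j2^{3-j}=112L .
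\]
Hence $M_\beta-v_\beta(p)\le121L+16+5D/6$ whenever $p(\ell)\ge1/3$.

For an arbitrary $p$, repeat any fixed action. By Lemma~\ref{lem:visits}(ii),
$\E N_3\ge1$, so $\PP(x_t=\ell)\ge1/3$ for some $t\le3$.
Lemma~\ref{lem:basic}(iii) now gives $D\le121L+19+5D/6$. Since $\epsilon\le1$
and $L\le6.55\epsilon^{-2}$, it follows that $D\le726L+114\le H$. This proves
(i).

By (i) and Lemma~\ref{lem:basic}(i), the numbers $w(p)$, $w^{\phi_\beta}(p)$,
and $(1-\beta)v_\beta(p)$ lie, for all $p$, in one interval of length at most
$(1-\beta)H$. Since $\beta$ is arbitrary, (ii) holds.

Statement (iii) follows by the usual vanishing discount argument; cf.\
\cite{ross,platzman}. The functions $v_\beta-m_\beta$ take values in $[0,H]$.
By Tychonoff's theorem, they have a pointwise cluster point $f$ as
$\beta\uparrow1$. For a given $p$, equation \eqref{eq:dcoe} involves finitely
many values of $v_\beta$. Subtracting $\beta m_\beta$ from both sides and
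passing to the limit gives \eqref{eq:acoe}. Iterating \eqref{eq:acoe} shows that
a policy attaining the maxima has average reward $w$.
\end{proof}

\begin{rem}
The order $(2-K)^{-2}$ is sharp. For $K\in(1,2)$, let $\X=\A=\Y=\{0,1\}$,
$\ell=1$, $r(x,a)=\one\{x=a\}$, and $q(\ell|x,a)\equiv\alpha:=1/K$. Let
$y_t=x_t+x_{t-1}\bmod2$. If $x_0$ is known, then so is every $x_t$. Hence
$M_\beta=(1-\beta)^{-1}$ and $w=1$. If $x_0$ is uniform, then guessing $x_t$
amounts to deciding whether the $t$ independent bits $x_s+x_0\bmod2$ have mean
$\alpha$ or $1-\alpha$. By the Bhattacharyya bound, the error probability is at
least $\frac14(4\alpha(1-\alpha))^t$. Summing over $t$ gives
\[
\liminf_{\beta\uparrow1}(M_\beta-m_\beta)\ge\frac1{4(2\alpha-1)^2}
=\frac{K^2}{4(2-K)^2}.
\]
At $K=2$ the observations in this example carry no information about $x_0$, and
the posterior distribution never forgets $p$. This phenomenon is classical in
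filtering; see Kaijser~\cite{kaijser}.
\end{rem}

\begin{prp}\label{prp:factor}
For all $K$ and $\beta$,
\[
(1-\beta)m_\beta\ge(1-\beta)M_\beta/K-4\sqrt{1-\beta}.
\]
In particular, $w^{\phi_\beta}(p)\ge w(p)/K-4\sqrt{1-\beta}$ for every $p$.
\end{prp}
\begin{proof}
Let $n:=\lceil(1-\beta)^{-1/2}\rceil$, and repeat any fixed action. By
Lemma~\ref{lem:visits}(ii), $\PP(x_t=\ell)\ge1/K-1/n$ for some $t\le n$. By
Lemma~\ref{lem:basic}(ii) and (iii),
\[
v_\beta(p)\ge\frac{M_\beta}K-1-\frac1{n(1-\beta)}-n .
\]
Multiply by $1-\beta$, and use Lemma~\ref{lem:basic}(i) for the last statement.
\end{proof}

\subsection{Finite state and action sets}\label{sec:finite}

An \emph{instance} is a finite POMDP together with an initial distribution $p$,
all with rational data. A class of instances is \emph{approximable within the
factor} $\rho\ge1$ if, for every $\eta>0$, there is an algorithm that returns
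for each instance in the class a rational number $\hat w$ satisfying
\[
w(p)/\rho-\eta\le\hat w\le w(p)+\eta .
\]

A \emph{probabilistic automaton} consists of a finite set $S$, an initial state
$s_0\in S$, a set $F\subseteq S$, a finite alphabet $\Sigma$, and rational
stochastic matrices $P_\xi$ on $S$, $\xi\in\Sigma$. For a word $u$, let $P_u$ be
the product of the matrices of its letters. Let
$\lambda(u):=(\delta_{s_0}P_u)(F)$ and $\lambda:=\sup_u\lambda(u)$.

\begin{prp}[Condon and Lipton~\cite{cl}; see \cite{mhc} and
{\cite[Section~4]{rote}}]\label{prp:cl}
For each $\eta\in(0,1/2)$, no algorithm distinguishes the probabilistic automata
with $\lambda\le\eta$ from those with $\lambda\ge1-\eta$.
\end{prp}

\begin{prp}\label{prp:embed}
Let $K\ge2$ be rational. From a probabilistic automaton one can compute an
instance with two observations such that $q(\ell|x,a)\equiv1/K$ and
\[
w(p)=\frac1{K-(K-1)\lambda}.
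\]
\end{prp}
\begin{proof}
Let $\alpha:=1/K$ and $\theta:=\alpha/(1-\alpha)\le1$. Take
$\X:=S\cup\{\ell,*\}$, $\A:=\Sigma\cup\{\aL,\#\}$, $\Y:=\{0,1\}$, and
$p:=\alpha\delta_\ell+\alpha\delta_{s_0}+(1-2\alpha)\delta_*$. The rewards are
\[
r(x,\xi):=\one\{x\in S\}\ \ (\xi\in\Sigma),\qquad
r(x,\aL):=\one\{x=\ell\},\qquad
r(x,\#):=\alpha+(1-\alpha)\one\{x\in F\}.
\]
When $a$ is chosen at $x$, an unobserved trial succeeds with probability
$r(x,a)$. Independently, the observation equals $1$ with probability $\alpha$.
The next state is chosen as follows.
\begin{center}
\begin{tabular}{l|l|l}
&$y=1$&$y=0$\\\hline
success&$\ell$&from $P_a(x,\cdot)$ if $a\in\Sigma$, and $s_0$ if
$a\notin\Sigma$\\
failure&$s_0$ with probability $\theta$, otherwise $*$&
$\ell$ with probability $\theta$, otherwise $*$
\end{tabular}
\end{center}
A success with $a\in\Sigma$ requires $x\in S$, so this is well defined. In both
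rows the probability of $\ell$ is $\alpha$.

Let $p_t$ be the posterior distribution of $x_t$, and let $g_t:=r(p_t,a_t)$.
The observation $y_{t+1}$ is independent of the past and of the trial at time
$t$. Hence
\begin{equation}\label{eq:update}
\big(p_{t+1}(\ell),p_{t+1}(S)\big)=
\begin{cases}
(g_t,\ \theta(1-g_t)),&\text{if }y_{t+1}=1,\\
(\theta(1-g_t),\ g_t),&\text{if }y_{t+1}=0.
\end{cases}
\end{equation}
The table also shows, by induction, that the restriction of $p_t$ to $S$ is
$p_t(S)\delta_{s_0}P_u$ for some word $u$. Thus $p_t(F)\le\lambda p_t(S)$.

Let $g^*:=\alpha/(1-(1-\alpha)\lambda)$, which is the claimed value, and let
$I:=[2\alpha-g^*,g^*]$. We show by induction that, under every policy,
$p_t(\ell)$, $p_t(S)$, and $g_t$ belong to $I$. We have
$p_0(\ell)=p_0(S)=\alpha\in I$. Suppose $p_t(\ell),p_t(S)\in I$. If $a_t\ne\#$,
then $g_t$ is one of these two numbers. If $a_t=\#$, then
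\[
\alpha\le g_t\le\alpha+(1-\alpha)\lambda g^*=g^*.
\]
So $g_t\in I$. The interval $I$ is centered at $\alpha$, and
$\theta(1-g_t)-\alpha=-\theta(g_t-\alpha)$. Since $\theta\le1$, equation
\eqref{eq:update} completes the induction. Therefore $w(p)\le g^*$.

Conversely, fix a word $u$ and consider the following policy. Choose $\aL$ at
time $0$ and after every observation $1$. After each use of $\aL$ or $\#$, and
for as long as the observations are $0$, choose the letters of $u$ in order and
then $\#$. By \eqref{eq:update}, $g_{t+1}=g_t$ unless $a_{t+1}=\#$, in which
case $g_{t+1}=\alpha+(1-\alpha)\lambda(u)g_t$. The observations are independent
and identically distributed, so $\#$ is almost surely used infinitely often.
Hence $g_t\to\alpha/(1-(1-\alpha)\lambda(u))$ almost surely, and this limit is
the average reward. Taking the supremum over $u$ gives $w(p)\ge g^*$.
\end{proof}

\begin{thm}\label{thm:main}
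Let $K\ge1$. The instances satisfying Assumption~HT with the constant $K$ are
approximable within the factor $\rho$ if and only if $\rho\ge\rho(K)$, where
$\rho(K)$ is given by \eqref{eq:rho}. For $\rho=\rho(K)$ and fixed $\eta$,
polynomial time suffices.
\end{thm}
\begin{proof}
Consider the number $(1-\beta)v_\beta(\delta_\ell)/\rho(K)$. By
Lemma~\ref{lem:basic}, it is at least $w(p)/\rho(K)-(1-\beta)K$. By
Lemma~\ref{lem:basic}(i), together with Theorem~\ref{thm:span} if $K<2$ and
Proposition~\ref{prp:factor} if $K\ge2$, it is at most $w(p)+o(1)$ as
$\beta\uparrow1$, uniformly over the class. Fix a rational $\beta$ for which
both errors are at most $\eta/2$. To compute this number within $\eta/2$, it
suffices to solve the discounted problem over a horizon $n$ that depends only on
$K$ and $\eta$. Backward induction over the action-observation sequences of
length at most $n$ does this in polynomial time.

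It remains to consider $K\ge2$ and $\rho<K$. Choose a rational $K'\in[2,K]$ with
$K'>\rho$, and apply Proposition~\ref{prp:embed} with $K'$. The resulting
instances satisfy Assumption~HT with the constant $K$. Suppose they are
approximable within the factor $\rho$. Then
\[
\hat w\le\frac1{K'-(K'-1)\eta}+\eta\quad\text{if }\lambda\le\eta,\qquad
\hat w\ge\frac1{\rho(1+(K'-1)\eta)}-\eta\quad\text{if }\lambda\ge1-\eta .
\]
As $\eta\downarrow0$, these bounds tend to $1/K'$ and $1/\rho>1/K'$. For a small
$\eta$, this contradicts Proposition~\ref{prp:cl}.
\end{proof}

Discounted values can be computed to any accuracy by truncating the horizon.
This gives the following consequence.

\begin{cor}
If $K\ge2$, then no algorithm transforms every instance satisfying
Assumption~HT with the constant $K$ into an instance and a rational discount
factor whose discounted value is $w(p)$. This remains true for the instances
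satisfying Ross's condition in the form $q(\ell|x,a)\equiv1/2$.
\end{cor}

\begin{rem}
It is essential here that the process need not start at $\ell$. The value
$w(\delta_\ell)$ can be computed to any accuracy for every $K$. Indeed, by
Lemma~\ref{lem:basic} the numbers $(1-\beta)(v_\beta(\delta_\ell)+K)$ are upper
bounds for it, and they converge to it by \cite{rsv}. By Chatterjee et
al.~\cite{csz}, it is also the supremum of the average rewards of finite-memory
policies, and these can be enumerated.
\end{rem}

\section{Models without observations}\label{sec:blind}

In this section $\Y$ is a singleton and $k:=\lfloor K\rfloor$. We omit the
observation sequences from the notation, so $\pi_t$ is a distribution on $\X$.
Section~\ref{sec:results0} improves the factor $K$ to the factor $\rho_0(K)$ in
\eqref{eq:rho0}, and Section~\ref{sec:finite0} gives the matching negative
result.

\subsection{Results}\label{sec:results0}

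\begin{prp}\label{prp:factor0}
There is a constant $C$, depending only on $K$, such that for all $\beta$,
\[
(1-\beta)m_\beta\ge(1-\beta)M_\beta/\rho_0(K)-C\sqrt{1-\beta}.
\]
In particular, $w^{\phi_\beta}(p)\ge w(p)/\rho_0(K)-C\sqrt{1-\beta}$ for every
$p$.
\end{prp}
\begin{proof}
Let $g:=1/\rho_0(K)$, so that $K(k-1)g=k(1-g)$, and let
$c:=(k+1-K)/k^2\in(0,1]$. Since $K\ge\E T\ge1+k\PP(T>k)$, we have
$\PP(T\le k)\ge kc$. Hence, for every initial distribution and every policy,
\begin{equation}\label{eq:slot}
\max_{1\le t\le k}\PP(x_t=\ell)\ge c .
\end{equation}

Fix $p$ and a positive multiple $n$ of $k$. Let $p_t$ be the distribution of
$x_t$ under $\PP_p^{\sigma^*}$. We claim that
\begin{equation}\label{eq:claim}
v_\beta(p)\ge gM_\beta-\frac{K(1+1/c)}nM_\beta-2n-K .
\end{equation}
If $p_t(\ell)\ge g$ for some $t\le n$, this follows from
Lemma~\ref{lem:basic}(ii) and (iii). Suppose therefore that $p_t(\ell)<g$ for
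all $t\le n$.

The measures $J_s:=(p_s-\pi_s)^+$ and $I_s:=(\pi_s-p_s)^+$ have the same mass
$\Delta_s$. For $t>s$, let $J_s^t$ and $I_s^t$ be obtained from them by running
$\sigma^*$ from time $s$ to time $t$. Then $p_t-\pi_t=J_s^t-I_s^t$, and so
\begin{equation}\label{eq:JI}
J_t\le J_s^t\le p_t,\qquad
\Delta_t\le\Delta_s-\min\{J_s^t(\ell),I_s^t(\ell)\}.
\end{equation}
In particular, $\Delta_t$ is nonincreasing. Let $s\in\{0,k,\dots,n-k\}$. By
\eqref{eq:slot}, there is a time $t\in\{s+1,\dots,s+k\}$ with
$I_s^t(\ell)\ge c\Delta_s\ge cJ_s^t(\ell)$. At this time \eqref{eq:JI} gives
$J_s^t(\ell)\le(\Delta_s-\Delta_{s+k})/c$. At each of the other $k-1$ times,
$J_s^t(\ell)\le g$. Applying Lemma~\ref{lem:visits}(ii) to the initial measure
$J_s$, and using $J_{s+k}\le J_s^{s+k}$, we obtain
\[
k\Delta_s+J_{s+k}\mu-J_s\mu\le K\sum_{t=s+1}^{s+k}J_s^t(\ell)
\le k(1-g)+\frac Kc(\Delta_s-\Delta_{s+k}).
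\]
Summing over $s$ gives $\Delta_n\le1-g+K(1+1/c)/n$. Since $p_n\le\pi_n+J_n$ and
$0\le R\le M_\beta$, inequality \eqref{eq:regret} implies
\[
M_\beta-v_\beta(p)\le n+\beta^np_nR\le2n+K+\Delta_nM_\beta .
\]
This proves \eqref{eq:claim}. Multiply it by $1-\beta$, take
$n=k\lceil(1-\beta)^{-1/2}\rceil$, and use Lemma~\ref{lem:basic}(i).
\end{proof}

\subsection{Finite state and action sets}\label{sec:finite0}

The next lemma gives a model whose optimal average rewards from two initial
distributions differ by the factor $\rho_0$. The automaton is attached to it
afterwards.

\begin{lem}\label{lem:clock}
Let $k\ge2$, let $K'\in(k,k+1)$ be rational, and let $g:=1/\rho_0(K')$. There is
a finite model without observations, with rational data and two actions $\aC$
and $\aW$, that satisfies Assumption~HT with the constant $K'$ and has a state
$x^\circ$ and a rational distribution $p^\circ$ such that:
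\begin{enumerate}[(i)]
\item $\aC$ moves $\ell$ to $x^\circ$, $k-1$ uses of $\aW$ move $x^\circ$ to
$\ell$, and each of these $k$ steps has reward $1$;
\item if the initial distribution is $p^\circ$, then under every policy each
expected one-step reward is at most $g$, and the state has distribution
$p^\circ$ after each use of $\aC$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $\theta:=k/K'$ and $b:=g/\theta$, so that $g+(k-1)b=1$. The states are
$\ell$ and the pairs $(i,e)\in\{0,\dots,k-1\}^2$. We call $i$ the
\emph{position} and $e$ the \emph{counter}, and we assign position $0$ to
$\ell$. A pair is \emph{marked} if $i=e\ne0$. The rewards are
$r(x,\aC):=\one\{x=\ell\}$ and $r(x,\aW):=\one\{x\text{ is marked}\}$.

From $\ell$, the next state is $x^\circ:=(1,1)$ under $\aC$ and $(1,0)$ under
$\aW$. For a pair $(i,e)$ and an action $a$, let
\[
e':=\begin{cases}
1,&a=\aC,\\
e+1\bmod k,&a=\aW,\ e\ne0,\\
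0,&a=\aW,\ e=0,
\end{cases}
\qquad
j:=\begin{cases}
\max\{e,1\}+1,&i=0\text{ and }(a=\aC\text{ or }e=0),\\
i+1,&\text{otherwise}.
\end{cases}
\]
If $j<k$, the next state is $(j,e')$. If $j=k$, the pair is marked, and $a=\aW$,
the next state is $\ell$. In all other cases with $j=k$, it is $\ell$ with
probability $\theta$ and $(0,e')$ with probability $1-\theta$.

Statement (i) is immediate. Let $\mu'(x)$ be $K'$ minus the position of $x$.
Since $j\ge i+1$ and $(1-\theta)K'=K'-k$, the function $\mu'$ satisfies
\eqref{eq:mu}. It takes values in $[1,K']$, so Assumption~HT holds.

For $n\in\{0,\dots,k-1\}$, say that a distribution has \emph{type} $n$ if it
gives mass $g$ to position $n$, mass $b$ to each other position, and mass $g$ to
the state $\ell$. The mass of $\ell$ is counted as part of position $0$. Let
$p^\circ$ be the distribution of type $1$ under which all pairs have counter
$1$.

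Start from $p^\circ$ and fix a sequence of actions. Let $e_t$ be the
deterministic sequence obtained from $e_0=1$ by the rule $e\mapsto e'$. If $x_t$
is a pair, then its counter is $e_t$ or $0$, and it is $e_t$ if the position is
$0$. Indeed, the counter can differ from $e_t$ only if the process has left
$\ell$ under $\aW$ and $\aC$ has not been used since, and then the counter is
$0$. The return to position $0$ takes $k$ steps, and after $k$ consecutive uses
of $\aW$ we have $e_t=0$ as well. In particular, $x_t$ can be marked only if its
position is $e_t\ne0$.

We prove the following statements by induction on $t$. If $e_t\ne0$, then the
distribution of $x_t$ has type $e_t$, and all its mass at position $e_t$ is
marked. If $e_t=0$, then it has type $0$ or $1$. These statements hold for
$t=0$, and the induction step has two cases.

Suppose $a_t=\aW$ and $e_t\ne0$. Then all positions advance by one. If
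$e_t<k-1$, the mass $b$ at position $k-1$ sends $\theta b=g$ to $\ell$, the
marked mass stays marked, and the new type is $e_t+1=e_{t+1}$. If $e_t=k-1$, the
marked mass $g$ moves to $\ell$, and the new type is $0=e_{t+1}$.

Suppose $a_t=\aC$ or $e_t=0$. If the type is not $0$, then it is
$\max\{e_t,1\}$. In this case the pairs at position $0$, which have mass $b-g$,
receive the same value of $j$ as the mass $g$ at position $\max\{e_t,1\}$. If
the type is $0$, the pairs at position $0$ have no mass. Either way, each
$j\in\{2,\dots,k\}$ has probability $b$. Position $1$ receives only the mass $g$
from $\ell$, and $\ell$ receives $\theta b=g$. So the new type is $1$. If
$a_t=\aW$, then $e_{t+1}=0$. If $a_t=\aC$, then all counters become $1$ and the
new distribution is $p^\circ$.

This completes the induction. At every time, $\ell$ has probability $g$ and the
marked states have probability at most $g$. Hence (ii) holds.
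\end{proof}

\begin{thm}\label{thm:blind}
Suppose $K>1$ is not an integer. The instances without observations satisfying
Assumption~HT with the constant $K$ are approximable within the factor $\rho$ if
and only if $\rho\ge\rho_0(K)$. For $\rho=\rho_0(K)$ and fixed $\eta$,
polynomial time suffices.
\end{thm}
\begin{proof}
Sufficiency follows from Proposition~\ref{prp:factor0} as in the proof of
Theorem~\ref{thm:main}. Since $\rho_0(K)=1$ for $K<2$, it remains to consider
$K>2$ and $\rho<\rho_0(K)$. Choose a rational $K'\in(k,K)$ with
$\rho_0(K')>\rho$ and a rational $\zeta\in(0,1/K'-1/K]$. Call the model in
Lemma~\ref{lem:clock} the \emph{clock}, and let $Q_a$ be its transition matrix
under action $a$. Given an automaton, add a letter whose matrix is the identity.
This does not change $\lambda$. As in \cite{cl}, we repeat an experiment that is
completed only with small probability.

The states of the new model are the pairs $(x,s)$, where $x$ is a state of the
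clock and $s\in S\cup\{\bot\}$. The recurrent state is $(\ell,\bot)$, and
$p:=p^\circ\otimes\delta_\bot$. The actions are of two kinds.
\begin{itemize}
\item The action $(a,\xi)\in\{\aC,\aW\}\times\Sigma$ has reward $r(x,a)$ and
moves $x$ according to $Q_a$. Independently, $s\in S$ moves according to $P_\xi$
with probability $\zeta$ and becomes $\bot$ otherwise, while $s=\bot$ does not
change.
\item The action $\#$ has reward $r(x,\aC)$. The new $x$ is drawn from
$Q_\aC(x,\cdot)$ if $s=\bot$, equals $x^\circ$ if $s\in F$, and is drawn from
$p^\circ$ if $s\in S\setminus F$. Independently, the new $s$ is $s_0$ with
probability $\zeta$ and $\bot$ otherwise.
\end{itemize}

Let $\mu(x,\bot):=K\mu'(x)/K'$, with $\mu'$ from the proof of
Lemma~\ref{lem:clock}, and let $\mu(x,s):=K$ for $s\in S$. The next clock state
$x'$ satisfies $\E[\mu'(x')\one\{x'\ne\ell\}]\le\mu'(x)-1$ if $s=\bot$. If
$s\in S$, this expectation is at most $K'-1$, because
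$\delta_{x^\circ}=\delta_\ell Q_\aC$ and $p^\circ=p^\circ Q_\aC$. In both cases
the right-hand side of \eqref{eq:mu} is at most
$1+\zeta K+\mu(x,s)-K/K'\le\mu(x,s)$. Thus Assumption~HT holds with the constant
$K$.

Under any sequence of actions, the two coordinates are independent at every
time. Consider a use of $\#$ other than the first, and let $u$ be the word used
since the preceding one. It changes the distribution $\nu$ of the clock state to
\begin{equation}\label{eq:sharp}
(1-\zeta^{|u|+1})\,\nu Q_\aC
+\zeta^{|u|+1}\big[\lambda(u)\delta_{x^\circ}+(1-\lambda(u))p^\circ\big],
\end{equation}
where $|u|$ is the length of $u$. The first use of $\#$ changes $\nu$ to
$\nu Q_\aC$. Let $p_t^\circ$ be the distribution at time $t$ of the clock alone,
started from $p^\circ$ and run under the same actions with $\#$ read as $\aC$.
By Lemma~\ref{lem:clock}(ii), \eqref{eq:sharp}, and induction, the distribution
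of the first coordinate at time $t$ is at least $(1-\lambda)p_t^\circ$. Hence
$w(p)\le g+\lambda$.

Conversely, fix a word $u$, and pad it with the identity letter so that $k$
divides $|u|+1$. Pair its letters with the actions
$\aW^{k-1}\aC\,\aW^{k-1}\cdots\aC\,\aW^{k-1}$, append $\#$, and repeat this
cycle forever. With $\#$ read as $\aC$, a cycle of the clock preserves both
$\delta_{x^\circ}$ and $p^\circ$. By \eqref{eq:sharp}, the distribution of the
clock state at the start of each cycle is therefore a mixture of these two
distributions, and the weight of $\delta_{x^\circ}$ converges to $\lambda(u)$.
By Lemma~\ref{lem:clock}(i), the average reward is at least $\lambda(u)$.

Thus $\lambda\le w(p)\le g+\lambda$. An approximation within the factor $\rho$
would satisfy $\hat w\le g+2\eta$ if $\lambda\le\eta$, and
$\hat w\ge1/\rho-2\eta$ if $\lambda\ge1-\eta$. Since $g=1/\rho_0(K')<1/\rho$,
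this contradicts Proposition~\ref{prp:cl} for a small $\eta$.
\end{proof}

\begin{rem}
Two cases are not determined here. For models without observations and an
integer $K\ge2$, the results above place the best factor between the left limit
of $\rho_0$ at $K$ and $\rho_0(K)=K$. For models whose observations depend only
on the action and the new state, and noninteger $K$, they place it between
$\rho_0(K)$ and $\rho(K)$. In both classes the optimal average reward can be
computed to any accuracy if $K<2$, and cannot be if $K>2$.
\end{rem}

\end{document}
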